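\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dm}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Quantum speedup for learning agents from a single filtering lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much quantum walk theory does it take to speed up a learning agent? Paparo, Dunjko, Makmal, Martin-Delgado and Briegel showed that a quantum agent can reproduce the behavior of a classical reflecting agent in quadratically less time. Their proof relies on the spectral theory of quantum walks, phase estimation, and Grover search with imperfect reflections. Here we derive their theorem from one elementary lemma, which projects onto the kernel of an operator and is proved by a telescoping sum. The lemma is applied twice, first with constant accuracy, and none of the three tools is needed. The proof is self-contained and also removes a logarithmic factor from the original bound.
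\end{abstract}

\maketitle

\section{Introduction}

An agent in a changing environment has to choose its actions in limited time. Paparo \emph{et al.}~\cite{PDMMB} proved that quantum mechanics helps with this task in the projective simulation (PS) model \cite{PS}. Their agent samples from the stationary distribution of a Markov chain with spectral gap $\delta$, conditioned on a set of actions of weight $\epsilon$. The classical agent takes $\tilde O(1/(\epsilon\delta))$ steps of the chain and makes $\tilde O(1/\epsilon)$ membership checks. The quantum agent needs only $\tilde O(1/\sqrt{\epsilon\delta})$ steps and $\tilde O(1/\sqrt\epsilon)$ checks.

Their argument builds on the search algorithm of Magniez, Nayak, Roland and Santha \cite{MNRS}, which constructs a reflection about the stationary state and then uses it for amplitude amplification. Each part has since been refined, through polynomial methods \cite{YLC,CSS,GSLW,Claudon,LLL} and through transducers \cite{BJY,ARZ,CAG,DLR}, but each still has its own analysis.

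In this paper both parts are replaced by the same short lemma. We write down an operator whose kernel contains the desired distribution exactly, and project onto that kernel. Beyond the rules of quantum measurement, the proof uses only elementary linear algebra.

\section{Learning agents and deliberation time}

A learning agent receives a \emph{percept}, answers with an \emph{action}, and updates its memory according to the reward. Its \emph{behavior} is the distribution of its action, given the percept and the history. Its \emph{internal time} is the number of primitive operations spent on choosing that action.

A speed-up in the sense of Ref.~\cite{PDMMB} must shorten the internal time and preserve the behavior. The task is therefore one of sampling, and finding some admissible action is not enough. We count steps of the chain and checks separately, and we allow the accuracy of the sampling to affect the cost only logarithmically.

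\section{Quantum agents based on kernel filters}

\subsection{The reflecting agent model}
\label{sec:model}

For each percept $s$, a reflecting PS agent stores an irreducible, aperiodic and reversible Markov chain $P$ on a finite set of \emph{clips}. It also stores a non-empty set $f$ of \emph{flagged} action clips. We write $P_{dc}$ for the probability of a step from $c$ to $d$, and $\pi$ for the stationary distribution. Let
\[
\delta_s=1-|\lambda_2|,\qquad \epsilon_s=\sum_{c\in f}\pi_c,
\]
where $\lambda_2$ is the eigenvalue of $P$ of second largest modulus. The agent is given positive lower bounds $\delta\le\delta_s$ and $\epsilon\le\epsilon_s$, which need not be tight. Its action should follow the \emph{tailed distribution}
\begin{equation}
\tilde\pi_c=\begin{cases}\pi_c/\epsilon_s,&c\in f,\\ 0,&c\notin f.\end{cases}
\end{equation}

The classical agent works in rounds. In each round it takes $t$ steps of $P$ and checks the clip it has reached. It outputs that clip if it is flagged, and otherwise continues.

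The quantum agent has the diffusion operators
\[
U\ket c\ket0=\ket c\ket{p_c},\qquad V\ket0\ket c=\ket{p_c}\ket c,\qquad
\ket{p_c}=\sum_d\sqrt{P_{dc}}\ket d,
\]
and the check $I-2F$, where $F=\sum_{c\in f}\dm c$. As usual, these primitives may be inverted and controlled \cite{MNRS,KMOR}. As in Ref.~\cite{PDMMB}, the initial state $\ket\pi=\sum_c\sqrt{\pi_c}\ket c$ is assumed to be available. The goal is to measure a state close to $\ket{\tilde\pi}=F\ket\pi/\sqrt{\epsilon_s}$.

\subsection{Quantum speed-up by nested filtering}
\label{sec:protocol}

Suppose that a circuit applies an operator $L$ whose kernel is a line and whose other singular values are at least $\sigma$. Lemma~\ref{lem:filter} of the Appendix turns $O(k/\sigma)$ calls to this circuit into a \emph{filter}: an operator that fixes the kernel exactly and is within $2^{-k}$ of the projector onto it.

The state $\ket\pi$ spans the kernel of the discrete gradient
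\begin{equation}\label{eq:grad}
\nabla\ket c=\tfrac12\bigl(\ket c\ket{p_c}-\ket{p_c}\ket c\bigr),
\end{equation}
for which we can take $\sigma=\sqrt{\delta/2}$. To move this kernel towards the flagged actions, multiply on the right by
\begin{equation}\label{eq:G}
G_j=(I-F)+2^{-j}F .
\end{equation}
The kernel of $\nabla G_j$ is spanned by the unit vector
\begin{equation}\label{eq:phi}
\ket{\phi_j}\ \propto\ G_j^{-1}\ket\pi=(I-F)\ket\pi+2^j\sqrt{\epsilon_s}\,\ket{\tilde\pi}.
\end{equation}
Its flagged part is a multiple of $\ket{\tilde\pi}$, and for $2^j\approx1/\sqrt{\epsilon_s}$ it has constant overlap with both $\ket\pi$ and $\ket{\tilde\pi}$. These are the interpolated stationary states of Krovi, Magniez, Ozols and Roland \cite{KMOR}, who already sample marked vertices by projecting onto them. Their algorithm spends a check on every step, however, and a filter for $\nabla G_j$ would do the same.

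To save checks, we first improve the conditioning of $\nabla$. Let $K$ be its filter with error $1/2$. Then $I-K$ has the same kernel as $\nabla$, and its other singular values are at least $1/2$. Consequently
\begin{equation}\label{eq:L}
L_j=\tfrac12(I-K)\,G_j
\end{equation}
annihilates $\ket{\phi_j}$ exactly, with $\sigma$ of order $2^{-j}$. The large error of $K$ changes only the constant in $\sigma$, so it never has to be tracked. One call to $L_j$ costs one check and $O(1/\sqrt\delta)$ diffusions. Filtering $L_j$ at $2^j\approx1/\sqrt{\epsilon_s}$ therefore gives both quadratic savings.

If $\epsilon_s$ is known up to a constant factor, this one filter suffices. If only a lower bound is known, the agent applies the filters for all scales in turn, as in quantum simulated annealing \cite{SBBK}. For accuracy $\eta$, set
\[
m=\lceil\log_2(1/\sqrt\epsilon)\rceil,\qquad k=\lceil\log_2(16/\eta)\rceil .
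\]
One \emph{attempt} consists of the following steps. A failed attempt is followed by a new one.

\medskip\hrule
\begin{enumerate}
\item \textbf{Initialize:} Take a copy of $\ket\pi$.
\item \textbf{Filter:} For $j=1,\dots,m$, apply the filter $K_j$ for $L_j$ with error $2^{-(k+m-j)}$. Fail if its ancillas are not found in $\ket0$.
\item \textbf{Act:} Measure the clip. Output it if it is flagged, and fail otherwise.
\end{enumerate}
\hrule\medskip

In the Appendix we show that at most nine attempts are needed on average, and that the output is within $\eta$ of the tailed distribution.

\section{Discussion}

We have obtained the theorem of Ref.~\cite{PDMMB} with $O(\log(1/\eta)/\sqrt{\epsilon\delta})$ diffusions and $O(\log(1/\eta)/\sqrt\epsilon)$ checks. As in that work, the speed-up is measured against the classical reflecting agent, and the preparation of $\ket\pi$ is not charged.

The original construction has an additional factor $\log(1/\epsilon)$ in the number of diffusions. It is known that such factors can be removed by recursive amplification or by transducers, both for search \cite{MNRS} and for ground-state preparation \cite{JSWW,CGWZ}. The contribution here is the proof, and specifically the use of Eq.~\eqref{eq:L}. Because the kernel of $L_j$ is exact, the factor does not arise.

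\section{Appendix}

\subsection{Formal definitions}

The distance between two distributions is the variational distance $\frac12\sum_c|\kappa_c-\kappa'_c|$.

\begin{definition}[Behavioral equality \cite{PDMMB}]
Two agents are $\alpha$-equal if, for every common history and every percept, their distributions of actions are within distance $\alpha$.
\end{definition}

\begin{definition}[Realized operator]
A unitary circuit $C$ realizes an operator $L:\mathcal H\to\mathcal H'$ if $L=J'^\dagger CJ$, where the isometries $J$ and $J'$ append ancillas in the state $\ket0$ to $\mathcal H$ and $\mathcal H'$, respectively.
\end{definition}

This is the usual block encoding \cite{GSLW}, and it implies $\|L\|\le1$. If $C$ is run on the state $Jv$, its output ancillas are found in $\ket0$ with probability $\|Lv\|^2$, and the remaining state is then proportional to $Lv$.

A product of realized operators is realized by running their circuits in turn on separate ancillas. A convex combination $\sum_t q_tA_t$ is realized by preparing a control register in $\sum_t\sqrt{q_t}\ket t$, running the circuit for $A_t$ when the control holds $t$, and undoing the preparation \cite{CW}.

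\begin{definition}[Isolation]
An operator $L$ isolates a unit vector $\phi$ with gap $\sigma>0$ if $L\phi=0$ and $\|Lv\|\ge\sigma\|v\|$ for all $v\perp\phi$.
\end{definition}

\subsection{Walk and filter basics}

By reversibility, the symmetric matrix $D_{cd}=\sqrt{P_{cd}P_{dc}}$ satisfies $D_{cd}=P_{cd}\sqrt{\pi_d/\pi_c}$. It is thus similar to $P$, and
\begin{equation}\label{eq:D}
D\ket\pi=\ket\pi,\qquad \bigl\|D^t-\dm\pi\bigr\|\le(1-\delta)^t\quad(t\ge1).
\end{equation}
We need nothing else about the chain.

Filters like the following are known from linear-system solvers, where they are built from Chebyshev polynomials \cite{LT,Dalzell,DLS}. The proof below combines the identity behind the effective spectral gap lemma \cite{LMRSS} with the telescoping sum from the mean ergodic theorem.

\begin{lemma}[Filter]\label{lem:filter}
Let $C$ realize an operator $L$ that isolates $\phi$ with gap $\sigma$. Given $\sigma$ and an integer $k\ge1$, one can realize an operator $K$ with
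\[
K\phi=\phi,\qquad \bigl\|K-\dm\phi\bigr\|\le2^{-k},
\]
using at most $4k/\sigma$ controlled calls to $C$ and $C^\dagger$.
\end{lemma}

\begin{proof}
Write $L=Y^\dagger J$, where $Y=C^\dagger J'$ is an isometry. Put
\[
W=(2JJ^\dagger-I)(I-2YY^\dagger),\qquad
M=\frac1T\sum_{t=0}^{T-1}J^\dagger W^tJ,\qquad T=\lceil2/\sigma\rceil .
\]
The unitary $W$ costs two calls. The average $M$ is realized with $T-1$ controlled uses of $W$, the $r$th being applied when $t\ge r$. Since $Y^\dagger J\phi=0$, both reflections fix $J\phi$. Hence $M\phi=M^\dagger\phi=\phi$, and $M$ preserves $\phi^\perp$.

Let $v\perp\phi$. On $\phi^\perp$ we have $L^\dagger L\ge\sigma^2$, so $y=L(L^\dagger L)^{-1}v$ satisfies $L^\dagger y=v$ and $\|y\|\le\|v\|/\sigma$. For $u=Yy$ we get
\[
Wu=-(2JJ^\dagger-I)u=u-2JL^\dagger y=u-2Jv .
\]
Thus $Jv=(u-Wu)/2$, and the sum defining $Mv$ telescopes:
\[
\|Mv\|=\frac{\|J^\dagger(u-W^Tu)\|}{2T}\le\frac{\|v\|}{T\sigma}\le\frac{\|v\|}2 .
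\]
Take $K=M^k$.
\end{proof}

\subsection{Behavioral equivalence of the two agents}

We keep the assumptions of Sec.~\ref{sec:model} and fix $0<\eta\le1/2$.

\begin{theorem}[Classical agent]\label{thm:c}
Let $t\ge\delta^{-1}\ln\bigl(2/(\eta\min_c\pi_c)\bigr)$. From any initial distribution, the classical agent stops after $\Theta(1/\epsilon_s)$ rounds on average, and its output distribution is within $\eta$ of $\tilde\pi$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:D},
\[
|(P^t)_{cd}-\pi_c|\le\sqrt{\pi_c/\pi_d}\;e^{-\delta t}\le\eta\pi_c/2 .
\]
Whatever happened before, a round therefore outputs $c\in f$ with probability between $(1\pm\eta/2)\pi_c$. In particular, the expected number $N$ of rounds is finite. Summing over rounds, the probability $\kappa_c$ of the output $c$ lies between $(1\pm\eta/2)N\pi_c$. Summing over $c\in f$, the number $1$ lies between $(1\pm\eta/2)N\epsilon_s$. Hence $N=\Theta(1/\epsilon_s)$ and $\kappa_c\ge(1-\eta)\tilde\pi_c$ for all $c$, which bounds the distance by $\eta$.
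\end{proof}

\begin{theorem}[Quantum agent]\label{thm:q}
An attempt of the protocol in Sec.~\ref{sec:protocol} uses one copy of $\ket\pi$,
\[
O\!\left(\frac{\log(1/\eta)}{\sqrt{\epsilon\delta}}\right)\text{ diffusions}
\qquad\text{and}\qquad
O\!\left(\frac{\log(1/\eta)}{\sqrt{\epsilon}}\right)\text{ checks}.
\]
It outputs a flagged action with probability at least $1/9$. Conditioned on this event, the output distribution is within $\eta$ of $\tilde\pi$.
\end{theorem}

\begin{proof}
\emph{The inner filter.} The operator $\nabla$ of Eq.~\eqref{eq:grad} is an average of two isometries, so it is realized with one call each to $U$ and $V$. The inner product of $\ket c\ket{p_c}$ and $\ket{p_d}\ket d$ is $D_{cd}$, so $\nabla^\dagger\nabla=(I-D)/2$. By Eq.~\eqref{eq:D}, $\nabla$ isolates $\ket\pi$ with gap $\sqrt{\delta/2}$. With $O(1/\sqrt\delta)$ diffusions, Lemma~\ref{lem:filter} realizes an operator $K$ such that
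\[
K\ket\pi=\ket\pi,\qquad \|Kw\|\le\|w\|/2\quad\text{for }w\perp\ket\pi .
\]

\emph{The outer filters.} The operator $G_j$ is a convex combination of $I$ and $I-2F$. Hence $L_j=\frac12(I-K)G_j$ is realized with one check and one use of $K$. Clearly $L_j\ket{\phi_j}=0$. Given $v\perp\ket{\phi_j}$, write $G_jv=b\ket\pi+w$ with $w\perp\ket\pi$. Then $G_j^{-1}w=v-bG_j^{-1}\ket\pi$ is a sum of orthogonal vectors, so $\|v\|\le\|G_j^{-1}w\|\le2^j\|w\|$. It follows that
\[
\|L_jv\|=\tfrac12\|w-Kw\|\ge\tfrac14\|w\|\ge2^{-j-2}\|v\| .
\]
Thus $L_j$ isolates $\ket{\phi_j}$ with gap $2^{-j-2}$, and Lemma~\ref{lem:filter} supplies the filters $K_j$. The total number of calls to the circuits for the $L_j$ is at most
\[
\sum_{j=1}^m2^{j+4}(k+m-j)=O(k2^m).
\]
This proves both cost bounds.

\emph{The output.} An attempt outputs $c$ with probability $|\langle c|\psi\rangle|^2$, where $\ket\psi=FK_m\cdots K_1\ket\pi$. Replace each $K_j$ by $\dm{\phi_j}$. All factors have norm at most one, so the vector changes by at most $\sum_j2^{-(k+m-j)}\le\eta/8$. By Eq.~\eqref{eq:phi} it becomes $a\ket{\tilde\pi}$, where
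\[
a=\langle\tilde\pi|\phi_m\rangle\prod_{j=1}^m\langle\phi_j|\phi_{j-1}\rangle,
\qquad \ket{\phi_0}=\ket\pi .
\]
The vectors $\ket{\phi_0},\dots,\ket{\phi_m},\ket{\tilde\pi}$ lie in this order on a quarter circle. There $\cos\alpha\cos\beta\ge\cos(\alpha+\beta)$, so skipping an intermediate vector cannot increase the product. Choose $0\le j\le m$ with $x=2^j\sqrt{\epsilon_s}\in[1,2]$, which is possible because $\sqrt{\epsilon_s}\le1\le2^m\sqrt{\epsilon_s}$. Then
\[
a\ge\langle\tilde\pi|\phi_j\rangle\langle\phi_j|\pi\rangle
=\frac{x\,(1-\epsilon_s+2^j\epsilon_s)}{1-\epsilon_s+x^2}
\ge\frac{x}{1+x^2}\ge\frac25 .
\]
Therefore $\|\psi\|\ge2/5-\eta/8\ge1/3$, which gives the success probability.

Finally, the component of $\ket\psi/\|\psi\|$ orthogonal to $\ket{\tilde\pi}$ has norm at most $3\eta/8$. This norm is the trace distance between the two pure states, and so it bounds the distance between their measurement statistics.
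\end{proof}

\begin{corollary}[Main result of Ref.~\cite{PDMMB}]
Classical and quantum reflecting agents with the same initial memory and update rule are $2\eta$-equal. For $\delta=\Theta(\delta_s)$ and $\epsilon=\Theta(\epsilon_s)$, their expected costs per action are
\[
\begin{array}{l|cc}
&\text{diffusions}&\text{checks}\\ \hline
\text{classical}&\tilde O(1/(\epsilon_s\delta_s))&O(1/\epsilon_s)\\
\text{quantum}&\tilde O(1/\sqrt{\epsilon_s\delta_s})&\tilde O(1/\sqrt{\epsilon_s})
\end{array}
\]
where $\tilde O$ hides a factor logarithmic in $1/\eta$ and, in the classical case, in $1/\min_c\pi_c$.
\end{corollary}

\begin{proof}
Equal histories give the two agents the same $P$ and $f$. The quantum attempts are independent, so their expected number is at most nine, and the first success has the conditional distribution of Theorem~\ref{thm:q}. Both outputs are within $\eta$ of $\tilde\pi$, hence within $2\eta$ of each other.
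\end{proof}

This completes the proof of the speed-up.

\subsection{Two extensions}

Reference~\cite{PDMMB} also indicates how to treat non-reversible chains and how to avoid fresh copies of the initial state. Both extensions follow from the same construction.

Let $P$ be any irreducible chain, with time reversal $P^*_{dc}=P_{cd}\pi_d/\pi_c$. In this setting $V$ prepares $\ket{p^*_c}\ket c$, with $\ket{p_c^*}$ defined from $P^*$, and we use this as the second term of Eq.~\eqref{eq:grad}. With $D_{cd}=P_{cd}\sqrt{\pi_d/\pi_c}$ we obtain $\nabla^\dagger\nabla=\frac12\bigl(I-\frac12(D+D^\dagger)\bigr)$. The matrix $\frac12(D+D^\dagger)$ fixes $\ket\pi$ and is similar to $\frac12(P+P^*)$. Theorem~\ref{thm:q} therefore holds with the same proof whenever the second largest eigenvalue of $\frac12(P+P^*)$ is at most $1-\delta$.

To use a single copy, we reflect about $\ket{\phi_j}$, in the spirit of Dalzell's kernel reflection \cite{Dalzell}.

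\begin{proposition}[One initial state]
The quantum agent can work with one copy of $\ket\pi$, $\tilde O(1/\sqrt{\epsilon\delta})$ diffusions and $\tilde O(1/\sqrt\epsilon)$ checks. Its result, with failure counted as an outcome, is within $\eta$ of $\tilde\pi$. Here $\tilde O$ hides factors polylogarithmic in $1/\eta$ and $1/\epsilon$.
\end{proposition}

\begin{proof}
We may assume $\epsilon_s\le1/2$. Indeed, attach to the clip a fair bit that is resampled at every step, and require flagged clips to have this bit equal to $1$. This halves $\epsilon_s$ and $\epsilon$ and preserves the gap.

For $0\le j\le m$, let $C_j$ realize a filter for $L_j$ with error $2^{-\ell}$, all on the same ancillas. The unitary $R_j=2C_j^\dagger JJ^\dagger C_j-I$ fixes $J\ket{\phi_j}$, and $\|(R_j+I)Jv\|\le2^{1-\ell}\|v\|$ for $v\perp\ket{\phi_j}$. On the range of $J$ it is thus within $2^{1-\ell}$ of the reflection about $\ket{\phi_j}$.

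Apply $R_0,\dots,R_m$, and repeat this sweep $r$ times. Measure $\{F,I-F\}$ at the start and after every reflection. At the first outcome $F$, measure and output the clip.

Write $\ket{\phi_j}=\cos\theta_j\ket n+\sin\theta_j\ket{\tilde\pi}$, where $\ket n$ is the normalized unflagged part of $\ket\pi$. With exact reflections, each measurement leaves $\ket n$ or $\ket{\tilde\pi}$ up to sign, and reflection $j$ leads from the former to the latter with probability $\sin^22\theta_j$. Since $\tan\theta_j=2^j\sqrt{\epsilon_s/(1-\epsilon_s)}$ lies in $[1,2]$ for some $j$, each sweep succeeds with probability at least $16/25$.

Deferring the measurements and replacing the reflections one at a time bounds the total error by $(9/25)^r+r(m+1)2^{1-\ell}$. This is at most $\eta$ for suitable $r=O(\log(1/\eta))$ and $\ell=O(\log(r(m+1)/\eta))$. The cost is $O(r\ell2^m)$ calls to the circuits for the $L_j$.
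\end{proof}

\subsection{Comparison with earlier proofs}

The proof in Refs.~\cite{PDMMB,MNRS} has four ingredients: Szegedy's spectral theorem \cite{Szegedy}, a reflection built from phase estimation, Grover search with a random number of iterations \cite{BBHT}, and a bound on the error accumulated by about $1/\sqrt\epsilon$ imperfect reflections. The proof of Theorem~\ref{thm:q} uses none of them. In particular, it never diagonalizes $W$.

Later constructions replace phase estimation by a designed polynomial of the walk operator \cite{CSS,GSLW,Claudon,LLL}, and the random iteration count by fixed-point amplification \cite{YLC}. They can be more economical in ancillas. A complete proof along these lines must still construct the polynomial, show that it can be implemented, analyze the amplification, and control the errors of the reflections.

Transducers make both the reflection and the amplification exact \cite{ARZ,CAG,DLR,JSWW}. That route requires a transducer for each task, a composition theorem, and a conversion to circuits \cite{BJY}. The generic conversion has a cost polynomial in $1/\eta$, so logarithmic dependence on the accuracy needs a further argument.

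The closest earlier works use interpolated walks. The states $\ket{\phi_j}$, and the idea of sampling by projecting onto them, belong to Ref.~\cite{KMOR}. Dohotaru and H\o yer \cite{DH} reduced the number of checks when a single element is marked. Apers, Gily\'en and Jeffery \cite{AGJ} recovered the search bound of Ref.~\cite{MNRS}, up to logarithms, by running an interpolated walk on a fast-forwarded power of $P$. The nesting of two quantum speed-ups is therefore already present in their search algorithm. Our argument shows that the inner level need not approximate a Markov chain, or a projector, to high accuracy. It only has to preserve a kernel, and for that Lemma~\ref{lem:filter} with $k=1$ is enough.

\end{document}
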